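# A short proof of strong convergence for an extragradient method for bilevel split equilibrium problems with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ghosh, Rehman and Tan proved strong convergence of an implicit subgradient extragradient method for a strongly monotone equilibrium problem. The problem is posed over the common solutions of a monotone split equilibrium problem, a system of variational inequalities and countably many fixed point problems. We give a short, self-contained proof of their theorem. It examines one descent inequality at the iterations where the descent is slow, and it needs neither a preliminary boundedness argument nor a division into cases. We keep their Lipschitz-type, weak continuity and step size assumptions, together with the conventions used in their proof. In particular, the bifunctions are convex in the second variable, and each half-space built by the method contains the feasible set. An example shows that the latter convention cannot be omitted. Their asymptotic regularity assumption on the iterates turns out to be unnecessary.

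**Keywords:** subgradient extragradient method; bilevel split equilibrium problem; asymptotically nonexpansive mapping; strong convergence

**2020 Mathematics Subject Classification:** 65K15; 47H05

## 1. Introduction

Let $D$ be a closed convex subset of a real Hilbert space and $F$ a bifunction on $D$. The equilibrium problem $\mathrm{EP}(D,F)$ asks for $x\in D$ with
$$F(x,y)\ge 0\qquad\forall y\in D.$$
Its solution set is written $\mathrm{Sol}(D,F)$. Variational inequalities and fixed point problems are special cases. In a bilevel problem, $D$ is known only as the solution set of other problems.

Korpelevich's extragradient method [2] was carried over to equilibrium problems by Quoc, Muu and Nguyen [3]. Censor, Gibali and Reich [4] replaced its second projection by a projection onto a half-space, and Anh and An [5] used this device for monotone bilevel equilibrium problems. Ceng and Wen [6] handled a general system of variational inequalities (GSVI), together with fixed point constraints, by implicit steps. He et al. [7] combined these two lines of work.

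Ceng, Ghosh, Rehman and Tan [1] then added a split constraint and allowed a countable family of pseudocontractions. Their main result, [1, Theorem 3.1], says that their iterates $f_n$ converge strongly to the solution, provided that
$$Z_0^nf_n-Z_0^{n+1}f_n\to0, \tag{1}$$
where $Z_0$ is the asymptotically nonexpansive mapping in the constraints. Their proof, the only one we know, compares the iterates with an auxiliary sequence and proves boundedness by induction. It then estimates the residuals in several passes and separates two cases by Maingé's lemma [8]. The lemma of Saejung and Yotkaew [9] is the usual way to avoid such a case distinction, but it does not supply the boundedness or the residual estimates.

This paper proves the theorem, without (1), under conditions (C1)–(C4) below. These follow from the hypotheses of [1], read as in Remark 3.1. The proof has three ingredients.

1. One pass through the algorithm gives a descent inequality that contains every residual and a coercive function of the next iterate.
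2. It suffices to study the indices at which the descent is slow. At those indices the inequality itself bounds the iterates and makes the residuals vanish.
3. A strongly monotone, weakly continuous bifunction forces bounded subsets of its domain to be relatively compact. Limits can therefore be identified by continuity.

The estimates for the inner steps are standard and are in substance those of [1]. The second ingredient is a variant of the last-index argument of [8, 9]. To remove (1), we add the previous residual to the Lyapunov function, as is customary for methods with memory (see, e.g., [10]). We then compare consecutive powers of $Z_0$, in the manner of Schu [11].

Section 2 collects four standard tools, and Section 3 contains the convergence proof. Section 4 examines two of the hypotheses, and Section 5 concludes.

## 2. Preliminaries

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ is nonempty, closed and convex, and $P_C$ is the metric projection. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.

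A bifunction $F$ is *monotone* if $F(x,y)+F(y,x)\le0$, and *$\nu$-strongly monotone* ($\nu>0$) if $F(x,y)+F(y,x)\le-\nu\|x-y\|^2$. It is *weakly continuous* if $F(x_n,y_n)\to F(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$.

A mapping $T$ is a *pseudocontraction* if $\langle (I-T)x-(I-T)y,x-y\rangle\ge0$ for all $x,y$. Every nonexpansive mapping is one. A mapping $Z:H_2\to H_2$ is *$\delta$-demimetric* ($\delta<1$) if $\mathrm{Fix}(Z)\neq\emptyset$ and
$$2\langle b-Zb,b-q\rangle\ge(1-\delta)\|b-Zb\|^2\qquad\forall b\in H_2,\ q\in\mathrm{Fix}(Z). \tag{2}$$
We call $I-Z$ *demiclosed at zero* if $b_n\rightharpoonup b$ and $b_n-Zb_n\to0$ imply $Zb=b$.

**Lemma 2.1 (three-point inequality).** *Let $D$ be convex, let $\varphi:D\to\mathbb R$ be convex, and let $y$ minimize $\varphi+\frac12\|\cdot-x\|^2$ over $D$. Then*
$$\|y-z\|^2+\|x-y\|^2\le\|x-z\|^2+2[\varphi(z)-\varphi(y)]\qquad\forall z\in D.$$

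*Proof.* Compare $y$ with $y+s(z-y)$, divide by $s$ and let $s\downarrow0$. This gives
$$2[\varphi(z)-\varphi(y)]\ge2\langle x-y,z-y\rangle=\|x-y\|^2+\|y-z\|^2-\|x-z\|^2.\qquad∎$$

**Lemma 2.2 (cf. [8, 9]).** *Let $V_n\ge0$ and $\tau_n>0$ for $n\ge n_0$, with $\sum\tau_n=\infty$, and let $\eta>0$. Then $N=\{n\ge n_0:V_n-V_{n+1}\le\eta\tau_n\}$ is infinite, and*
$$\limsup_{n\to\infty}V_n\le\limsup_{n\in N}V_{n+1}.$$

*Proof.* If $N$ were finite, $V_n$ would tend to $-\infty$. For large $n$, let $m$ be the last element of $N$ not exceeding $n$. The sequence decreases at every index outside $N$, so $V_{n+1}\le V_{m+1}$. Moreover, $m\to\infty$ as $n\to\infty$. ∎

The next two lemmas serve to show that a solution exists. The convergence argument of Section 3 does not otherwise use them.

**Lemma 2.3 (Minty's lemma; cf. [12]).** *Let $F:C\times C\to\mathbb R$ be monotone, continuous, convex in its second variable and zero on the diagonal. Then $\mathrm{Sol}(C,F)$ equals the closed convex set $\{p\in C:F(x,p)\le0\ \forall x\in C\}$. For a continuous pseudocontraction $T:C\to C$, this applies to $F(x,y)=\langle x-Tx,y-x\rangle$, whose solution set is $\mathrm{Fix}(T)$.*

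*Proof.* Monotonicity gives one inclusion. Conversely, let $p$ lie in the second set, let $y\in C$, and put $x_s=p+s(y-p)$ for $0<s<1$. Then $0=F(x_s,x_s)\le sF(x_s,y)$, and letting $s\downarrow0$ gives $F(p,y)\ge0$. For the last assertion, take $y=Tx$. ∎

**Lemma 2.4 (Fan [13]).** *Let $D\subset H_1$ be nonempty, compact and convex. If $F:D\times D\to\mathbb R$ is continuous, convex in its second variable and zero on the diagonal, then $\mathrm{Sol}(D,F)\ne\emptyset$.*

## 3. Main results

We impose the following conditions.

**(C1)** The mappings satisfy:

- $G:H_1\to C$ is nonexpansive.
- $Z_0:H_1\to C$ satisfies $\|Z_0^nx-Z_0^ny\|\le(1+\theta_n)\|x-y\|$ for all $x,y\in H_1$ and $n\geq1$, where $\theta_n\ge0$.
- $Z_k:C\to C$ ($k\ge1$) are $\ell$-Lipschitz pseudocontractions converging pointwise to a mapping $S$ with $\mathrm{Fix}(S)=\bigcap_{k\ge1}\mathrm{Fix}(Z_k)$.
- $K:H_1\to H_2$ is bounded and linear, $Z:H_2\to H_2$ is $\delta$-demimetric, and $I-Z$ is demiclosed at zero.

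**(C2)** The bifunctions $\Phi:H_1\times H_1\to\mathbb R$ and $\Gamma:C\times C\to\mathbb R$ are weakly continuous and convex in the second variable. $\Phi$ is monotone and $\Gamma$ is $\nu$-strongly monotone. For some $c_1,c_2,\Upsilon>0$, and all points in the respective domains,
$$\Phi(x,z)\le\Phi(x,y)+\Phi(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2, \tag{3}$$
$$\Gamma(x,z)\le\Gamma(x,y)+\Gamma(y,z)+\Upsilon\|x-y\|\,\|y-z\|. \tag{4}$$

**(C3)** The following set is nonempty:
$$\Xi=\mathrm{Fix}(G)\cap\mathrm{Sol}(C,\Phi)\cap K^{-1}(\mathrm{Fix}(Z))\cap\bigcap_{k\ge0}\mathrm{Fix}(Z_k).$$

**(C4)** The parameters satisfy:

- $\zeta_n,\chi_n,\rho_n,\xi_n\in(0,1)$ and $\chi_n+\rho_n+\xi_n=1$;
- $\sup_n\zeta_n<1$ and $\inf_n\min\{\chi_n,\rho_n,\xi_n\}>0$;
- $0<\underline\alpha\le\alpha_n\le\overline\alpha<\min\{\frac1{2c_1},\frac1{2c_2}\}$;
- $\sigma_n>0$, $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\theta_n/\sigma_n\to0$.

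Monotonicity, together with (3) and (4) at $x=y=z$, shows that $\Phi$ and $\Gamma$ vanish on the diagonal. The problem to be solved is $\mathrm{EP}(\Xi,\Gamma)$.

**Algorithm 1 ([1]).** Fix $f_1\in C$ and $\epsilon>0$. For $n\ge1$, proceed as follows.

*Step 1.* Find $u_n\in C$ with $u_n=\zeta_nf_n+(1-\zeta_n)Z_nu_n$, and put
$$r_n=\operatorname*{argmin}_{x\in C}\{\alpha_n\Phi(u_n,x)+\tfrac12\|x-u_n\|^2\}.$$

*Step 2.* Take a subgradient $w_n$ of $\Phi(u_n,\cdot)$ at $r_n$ such that
$$C_n=\{x\in H_1:\langle u_n-\alpha_nw_n-r_n,x-r_n\rangle\le0\}$$
contains $C$, and put
$$v_n=\operatorname*{argmin}_{x\in C_n}\{\alpha_n\Phi(r_n,x)+\tfrac12\|x-u_n\|^2\}.$$

*Step 3.* Put $e_n=(I-Z)Kv_n$ and $t_n=v_n-\vartheta_nK^*e_n$. Here $\{\vartheta_n\}$ is bounded and nonnegative, and whenever $e_n\ne0$,
$$\vartheta_n\ge\epsilon,\qquad(\vartheta_n+\epsilon)\|K^*e_n\|^2\le(1-\delta)\|e_n\|^2.$$

*Step 4.* Put $y_n=Z_0^nt_n$, and find $d_n\in C$ with $d_n=\chi_nf_n+\rho_nGd_n+\xi_ny_n$.

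*Step 5.* Put
$$f_{n+1}=\operatorname*{argmin}_{x\in C}\{\sigma_n\Gamma(d_n,x)+\tfrac12\|x-d_n\|^2\}.$$

**Remark 3.1 (the hypotheses of [1]).** In [1], the GSVI enters through $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$, where $B_i$ is $\beta_i$-inverse-strongly monotone and $0<\mu_i<2\beta_i$. This $G$ is nonexpansive, because
$$\|(I-\mu_iB_i)x-(I-\mu_iB_i)y\|^2\le\|x-y\|^2-\mu_i(2\beta_i-\mu_i)\|B_ix-B_iy\|^2.$$
Condition $(\Gamma_2)$ of [1] gives (4), with $\Upsilon=\sum_k\hat\ell_k\tilde\ell_k$, by the Cauchy–Schwarz inequality. Monotonicity excludes the value $+\infty$ for the bifunctions.

We have also made explicit four conventions on which the proof in [1] relies:

- The bifunctions are convex in the second variable.
- The conditions on $\Phi$ and $Z_0$ hold on all of $H_1$.
- The bounds $\underline\alpha,\overline\alpha$ lie strictly inside the admissible interval.
- The subgradient $w_n$ is chosen so that $C\subset C_n$. The optimality condition for $r_n$ always supplies such a subgradient. Example 4.2 shows that an arbitrary one will not do.

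With these conventions, (A1)–(A4) of [1] imply (C1)–(C4). Hence Theorem 3.3 below contains [1, Theorem 3.1].

For $p,x\in C$, define
$$h_p(x)=\nu\|x-p\|^2+2\Gamma(p,x).$$

**Lemma 3.1.** *Assume* (C2).

(i) *Every bounded sequence in $C$ has a strongly convergent subsequence.*

(ii) *Each $h_p$ is bounded below and has bounded sublevel sets.*

*Proof.* (i) Pass to a subsequence with $x_n\rightharpoonup x\in C$. Then
$$\nu\|x_n-x\|^2\le-\Gamma(x_n,x)-\Gamma(x,x_n)\to0.$$

(ii) The function $\Gamma(p,\cdot)$ is convex and lower semicontinuous on the closed convex set $C$, so it has a continuous affine minorant. The quadratic term dominates that minorant. ∎

The unique solvability of the problem is taken for granted in [1]. We include the routine verification.

**Lemma 3.2.** *Under* (C1)–(C4), $\mathrm{EP}(\Xi,\Gamma)$ *has exactly one solution.*

*Proof.* We first check that $\Xi$ is closed and convex. Lemma 2.3 covers $\mathrm{Sol}(C,\Phi)$, $\mathrm{Fix}(G)$ and $\mathrm{Fix}(Z_k)$ for $k\ge1$. The set $\mathrm{Fix}(Z)$ consists exactly of those $q$ that satisfy the affine inequalities (2) for all $b$, as one sees by taking $b=q$. The set $\mathrm{Fix}(Z_0)$ is closed, and it is convex as in [14]: if $m$ is the midpoint of two fixed points $p,q$, the parallelogram law gives
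$$4\|Z_0^nm-m\|^2\le\big((1+\theta_n)^2-1\big)\|p-q\|^2\to0,$$
so $Z_0m=m$ by continuity.

Fix $p\in\Xi$ and a closed ball $B$ whose interior contains $\{h_p\le0\}$. By Lemmas 3.1 and 2.4, there is $g\in\mathrm{Sol}(\Xi\cap B,\Gamma)$. Since $\Gamma(g,p)\ge0$, strong monotonicity gives $h_p(g)\le0$, so $g$ is interior to $B$. Thus $g$ minimizes the convex function $\Gamma(g,\cdot)$ on $\Xi$ locally, and hence globally. So $g$ is a solution. Two solutions $g,g'$ satisfy $0\le\Gamma(g,g')+\Gamma(g',g)\le-\nu\|g-g'\|^2$, and therefore coincide. ∎

**Theorem 3.3.** *Under* (C1)–(C4), *every sequence $\{f_n\}$ generated by Algorithm 1 converges strongly to the unique solution $g$ of* $\mathrm{EP}(\Xi,\Gamma)$.

*Proof.* Write $h=h_g$, $a_n=\|f_n-g\|^2$, $\kappa_n=(1+\theta_n)^2$ and $\tau_n=\sigma_n/\kappa_n$. Then $\tau_n\to0$ and $\sum\tau_n=\infty$. Collect the residuals of one iteration in
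$$
\begin{aligned}
R_n={}&\|f_n-u_n\|^2+\|u_n-r_n\|^2+\|r_n-v_n\|^2+\|K^*e_n\|^2\\
&+\|f_n-d_n\|^2+\|y_n-d_n\|^2+\|d_n-f_{n+1}\|^2 .
\end{aligned}
$$
The two implicit equations can be written as
$$
\begin{aligned}
(1-\zeta_n)(u_n-Z_nu_n)&=\zeta_n(f_n-u_n),\\
\rho_n(d_n-Gd_n)&=\chi_n(f_n-d_n)+\xi_n(y_n-d_n).
\end{aligned}\tag{5}
$$

**Claim 1.** *There are $c>0$ and $n_0\ge2$ such that*
$$a_{n+1}+\tau_nh(f_{n+1})+2cR_n\le a_n\qquad\forall n\ge n_0. \tag{6}$$

We follow the algorithm, suppressing the index $n$ and writing $f^+=f_{n+1}$.

*Step 1.* Since $\langle u-Z_nu,u-g\rangle\ge0$, the first identity in (5) gives $\langle f-u,u-g\rangle\ge0$. Hence
$$\|u-g\|^2+\|f-u\|^2\le a_n. \tag{7}$$

*Step 2.* The function minimized by $r$ has the subgradient $\alpha w+r-u$ at $r$. By the definition of $C_n$, the point $r$ therefore minimizes it over $C_n$ as well. Since $v,g\in C_n$, Lemma 2.1 gives
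$$
\begin{aligned}
\|r-v\|^2+\|u-r\|^2&\le\|u-v\|^2+2\alpha[\Phi(u,v)-\Phi(u,r)],\\
\|v-g\|^2+\|u-v\|^2&\le\|u-g\|^2+2\alpha[\Phi(r,g)-\Phi(r,v)].
\end{aligned}
$$
Add these, and use (3) and $\Phi(r,g)\le-\Phi(g,r)\le0$, to obtain
$$\|v-g\|^2+(1-2\alpha c_1)\|u-r\|^2+(1-2\alpha c_2)\|r-v\|^2\le\|u-g\|^2. \tag{8}$$

*Step 3.* By (2),
$$(1-\delta)\|e\|^2\le2\langle K^*e,v-g\rangle. \tag{9}$$
Expanding the square and using the rule for $\vartheta$, we get
$$\|t-g\|^2\le\|v-g\|^2-\vartheta(1-\delta)\|e\|^2+\vartheta^2\|K^*e\|^2\le\|v-g\|^2-\epsilon^2\|K^*e\|^2. \tag{10}$$

*Step 4.* Take the inner product of the second identity in (5) with $2(d-g)$. The left side is nonnegative, and $\|y-g\|^2\le\kappa\|t-g\|^2$. Hence
$$(\chi+\xi)\|d-g\|^2+\chi\|f-d\|^2+\xi\|y-d\|^2\le\chi a_n+\xi\kappa\|t-g\|^2. \tag{11}$$

*Step 5.* Lemma 2.1 gives
$$a_{n+1}+\|d-f^+\|^2\le\|d-g\|^2+2\sigma[\Gamma(d,g)-\Gamma(d,f^+)].$$
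By (4), strong monotonicity and Young's inequality,
$$
\begin{aligned}
2\sigma[\Gamma(d,g)-\Gamma(d,f^+)]&\le2\sigma\Gamma(f^+,g)+2\sigma\Upsilon\|d-f^+\|\,\|f^+-g\|\\
&\le-\sigma h(f^+)-\nu\sigma a_{n+1}+\tfrac12\|d-f^+\|^2+2\Upsilon^2\sigma^2a_{n+1}.
\end{aligned}
$$
Since $\sigma_n\to0$ and $\theta_n/\sigma_n\to0$, we have $1+\nu\sigma-2\Upsilon^2\sigma^2\ge\kappa$ for large $n$. For such $n$,
$$\kappa a_{n+1}+\sigma h(f^+)+\tfrac12\|d-f^+\|^2\le\|d-g\|^2. \tag{12}$$

Insert (7), (8) and (10) into (11), divide by $\chi+\xi$, and add (12). By (C4), each of the seven terms of $R_n$ appears with a coefficient bounded away from zero. Thus, for some $c'>0$ and all large $n$,
$$\kappa_na_{n+1}+\sigma_nh(f_{n+1})+c'R_n\le\kappa_na_n.$$
Dividing by $\kappa_n$, which tends to $1$, proves Claim 1.

Now put $V_n=a_n+cR_{n-1}$. Then (6) becomes
$$\tau_nh(f_{n+1})+c(R_{n-1}+R_n)\le V_n-V_{n+1}.$$
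Fix $\eta>0$, and let $N$ be the infinite set of Lemma 2.2. For $n\in N$,
$$h(f_{n+1})\le\eta,\qquad c(R_{n-1}+R_n)\le\tau_n(\eta-\inf h)\to0. \tag{13}$$
By Lemma 3.1(ii), $\{f_{n+1}\}_{n\in N}$ is bounded. By Lemma 3.1(i), we can choose a subsequence of $N$ along which $V_{n+1}$ tends to $\limsup_{n\in N}V_{n+1}$ and $f_{n+1}$ converges strongly to some $z\in C$. Limits are taken along this subsequence until the end of Claim 2.

**Claim 2.** $z\in\Xi$.

By (13) and the boundedness of $\{\vartheta_n\}$, the points $f_j,u_j,r_j,v_j,t_j,y_j,d_j$ all tend to $z$, both for $j=n$ and for $j=n-1$.

(a) By (5), $d_n-Gd_n\to0$ and $u_n-Z_nu_n\to0$. The first limit gives $Gz=z$. The second, with $\|Z_nz-Z_nu_n\|\le\ell\|z-u_n\|$, gives $Sz=z$. So $z\in\mathrm{Fix}(Z_k)$ for all $k\ge1$.

(b) We have
$$\|y_n-Z_0y_{n-1}\|=\|Z_0^nt_n-Z_0^nt_{n-1}\|\le(1+\theta_n)\|t_n-t_{n-1}\|\to0,$$
so $z=Z_0z$.

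(c) Since $K^*e_n\to0$, inequality (9) gives $e_n\to0$. Demiclosedness of $I-Z$ yields $Kz\in\mathrm{Fix}(Z)$.

(d) For $x\in C$, Lemma 2.1 gives
$$2\alpha_n[\Phi(u_n,x)-\Phi(u_n,r_n)]\ge\|r_n-x\|^2-\|u_n-x\|^2\to0.$$
As $\alpha_n\ge\underline\alpha>0$, it follows that $\Phi(z,x)\ge\Phi(z,z)=0$.

This proves Claim 2.

Consequently $\Gamma(g,z)\ge0$, and (13) gives $\nu\|z-g\|^2\le h(z)\le\eta$. Along the chosen subsequence, $V_{n+1}\to\|z-g\|^2$. Lemma 2.2 now yields, for the full sequence,
$$\limsup_{n\to\infty}a_n\le\limsup_{n\to\infty}V_n\le\|z-g\|^2\le\eta/\nu.$$
Since $\eta>0$ was arbitrary, $f_n\to g$. ∎

Algorithm 2 of [1] differs only in Step 4, where $d_n=\chi_nu_n+\rho_nGd_n+\xi_ny_n$. The same argument gives [1, Theorem 3.2], again without (1).

**Theorem 3.4.** *Under* (C1)–(C4), *the conclusion of Theorem 3.3 also holds with this version of Step 4.*

*Proof.* Replace $f_n-d_n$ by $u_n-d_n$ in $R_n$, in (5) and in (11). The new form of (11) holds because $\|u_n-g\|^2\le a_n$ by (7). The rest is unchanged. ∎

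The argument differs from that of [1] in the following respects.

(i) Inequality (12) replaces the auxiliary minimizers $g_n^*$, their contraction and continuity estimates, and the induction for boundedness (Claims 3 and 4 of [1]).

(ii) The second identity in (5) replaces the analysis of the two projections inside $G$ (formulas (25)–(32) of [1]).

(iii) There is no case distinction. No demiclosedness theorem or resolvent is needed for $G$, $Z_0$ or the $Z_k$.

(iv) Several hypotheses of [1] are not used: condition (1), $(\Gamma_3)$, (H5), $\sum\theta_n<\infty$, $\liminf\zeta_n>0$ and the convergence of $\{\alpha_n\}$. The summability condition in (A2) is used only through the pointwise convergence that it implies.

## 4. Applicability

Lemma 3.1(i) shows that the weak continuity of $\Gamma$ assumed in [1] is restrictive. For example, it excludes the case where $C$ is a ball in an infinite-dimensional space. Our argument does not depend on this restriction, because it also works with weak limits.

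**Theorem 4.1.** *In* (C1)–(C4), *replace the weak continuity of $\Gamma$ by lower semicontinuity of each $\Gamma(x,\cdot)$, and assume that* $\mathrm{EP}(\Xi,\Gamma)$ *has a solution $g$. Then every sequence generated by Algorithm 1 converges strongly to $g$.*

*Proof.* Lemma 3.1(ii), Claim 1 and (13) are unaffected. Choose the subsequence as before, but with $f_{n+1}\rightharpoonup z$. The points listed in Claim 2 are then bounded and converge weakly to $z$, and their mutual distances tend to zero. Parts (c) and (d) are unchanged.

For (a), let $x\in C$. Then
$$\langle x-Z_nx,x-u_n\rangle\ge\langle u_n-Z_nu_n,x-u_n\rangle\to0,$$
so $\langle x-Sx,x-z\rangle\ge0$. Since $S$ is a Lipschitz pseudocontraction, Lemma 2.3 gives $Sz=z$. The same reasoning with $d_n$ gives $Gz=z$.

For (b), we use the usual demiclosedness argument (cf. [15]). The points $x_n=y_{n-1}$ satisfy $x_n-Z_0x_n\to0$, and hence $x_n-Z_0^mx_n\to0$ for each fixed $m$. Put $L=\limsup\|x_n-z\|^2$. Since $x_n\rightharpoonup z$,
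$$L+\|Z_0^mz-z\|^2=\limsup\|x_n-Z_0^mz\|^2\le(1+\theta_m)^2L.$$
Thus $Z_0^mz\to z$ as $m\to\infty$, and $Z_0z=z$.

So $z\in\Xi$. The function $\Gamma(g,\cdot)$ is weakly lower semicontinuous, and (13) gives $\nu\lim V_{n+1}\le\eta-2\Gamma(g,z)\le\eta$ along the subsequence. Lemma 2.2 completes the proof. ∎

The displayed algorithm in [1] permits any subgradient $w_n$, although the proof there uses $C\subset C_n$. This inclusion cannot be dropped.

**Example 4.2.** Let $H_1=H_2=\mathbb C$, regarded as $\mathbb R^2$, and let $C$ be the closed unit disc. Take $K=Z=I$, $Z_k=I$ for $k\ge1$, and $G=Z_0=P_C$, which corresponds to $B_1=B_2=0$. Define
$$\Gamma(x,y)=\langle x,y-x\rangle,\qquad\Phi(x,y)=\langle ix,y\rangle+\operatorname{dist}(y,C)-\operatorname{dist}(x,C).$$
Then $\nu=\Upsilon=1$, $c_1=c_2=\frac12$ and $\Xi=\{0\}$. Choose
$$f_1=1,\quad\alpha_n=\tfrac34,\quad\zeta_n=\rho_n=\tfrac12,\quad\chi_n=\tfrac1{40},\quad\xi_n=\tfrac{19}{40},\quad\sigma_n=\tfrac1{n+9}.$$
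Conditions (A1)–(A4) of [1] hold, and so does (1).

Suppose that $\frac45\le|f_n|\le1$. Then $u_n=f_n$, and $r_n$ is the unit vector with $(1-\frac34i)f_n=\frac54|f_n|\,r_n$. The vector $w_n=if_n+r_n$ is a subgradient of $\Phi(u_n,\cdot)$ at $r_n$, and
$$u_n-\alpha_nw_n-r_n=-\tfrac14(7-5|f_n|)\,r_n.$$
With this choice, $C_n=\{x:\langle r_n,x\rangle\ge1\}$. Hence $|v_n|\ge1$, $t_n=v_n$ and $|y_n|=1$. It follows that $d_n=(f_n+19y_n)/20$, and
$$|f_{n+1}|=(1-\sigma_n)|d_n|\ge\tfrac9{10}\cdot\tfrac9{10}>\tfrac45.$$
By induction, $|f_n|\ge\frac45$ for all $n$, so the iterates do not converge to the solution $0$.

## 5. Conclusions

Under (C1)–(C4), with half-spaces that contain $C$, the strong convergence of both methods of [1] follows from the single inequality (6), examined at the indices of slow descent. The argument also removes the asymptotic regularity condition (1). When a solution is known to exist, weak continuity of the upper-level bifunction can be replaced by lower semicontinuity in its second variable.
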